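# Least Squares Learning and the Stability of Rational Expectations with Several Assets

Claude

*Autonomous unpublished manuscript*

Bray (1982) proved that least squares learning in a one-asset market with informed and uninformed traders converges almost surely to rational expectations when a parameter $k$ exceeds $-1$. With $n$ assets $k$ becomes a matrix, and the corresponding condition, E-stability, is that its eigenvalues have real parts above $-1$. It is shown that for every $n\ge4$ this condition is insufficient. On an open set of E-stable Gaussian markets, from every nondegenerate prior, there is positive probability that the estimates diverge while the conditional variance of prices stays bounded. If the real parts exceed $-(n+1)/(2n)$, almost every path with bounded conditional price variance converges.

## 1. INTRODUCTION

This paper asks whether Bray's convergence theorem [3, Proposition 5] depends on there being only one risky asset. Her uninformed traders regress returns on prices, and their estimates move the prices which enter the next regression. If $k>-1$ they learn the equilibrium with probability one, whatever their initial beliefs.

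There is good reason to expect the same of a market with several assets, of the kind studied by Admati [1]. The regression still contains the equilibrium forecast, and the map from perceived to actual coefficients is still affine. Under the matrix form of Bray's condition the equilibrium is unique and globally E-stable.

The later literature supports this expectation without establishing it. When the regressors are exogenous and stationary, as in Bray and Savin [4], E-stability of an affine map does yield global convergence; see Evans and Honkapohja [6]. Marcet and Sargent [11] allow endogenous regressors, but obtain almost sure convergence by projecting the estimates back into a suitable set, a device criticized by Grandmont [7]. Evans and Honkapohja [5] remove the projection, obtaining local probability bounds and, under additional hypotheses, global convergence. Ljung, Söderström and Gustavsson [10] give counterexamples for a related identification method, but these rest on local instability of the true parameter. I know of no earlier counterexample in Bray's static model with several assets.

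Proposition 2 provides one with four or more assets. The equilibrium is locally stable under learning, yet with positive probability the estimates grow at least as fast as a power of time, and the prices of two portfolios cease to respond to information. Bray suggested that estimates might be unbounded when her condition fails. Here they are unbounded although it holds. Proposition 3 limits the range of eigenvalues for which such an example can exist.

The tools are the differential equation method of Ljung [9], the principle that attractors are reached with positive probability (Benaïm [2]), and averaging [12]. The estimates needed are proved below. Sections 2 and 3 set out the market, Section 4 gives the main result, and Section 5 discusses the stability condition. The Appendix verifies the example.

## 2. THE MODEL

There are $n$ assets, with prices $p_t$, returns $r_t$ and supplies $s_t$ in $\mathbb R^n$. Informed traders observe a signal $I_t$. As in [3], the means are known, and all variables are measured from their means.

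**ASSUMPTION 1.** *The vectors $(I_t,r_t,s_t)$ are i.i.d. normal, and $\mathbb E(r_t\mid I_t,s_t)=\mathbb E(r_t\mid I_t)$.*

**ASSUMPTION 2.** *Total informed demand is $\Theta_i(\mathbb E(r_t\mid I_t)-p_t)$ and total uninformed demand is $\Theta_u(B_{t-1}p_t-p_t)$, where $\Theta_i,\Theta_u$ are positive definite. Markets clear.*

Put $A=I+\Theta_u^{-1}\Theta_i$ and $v_t=\Theta_u^{-1}(\Theta_i\mathbb E(r_t\mid I_t)-s_t)$. Then
$$(A-B_{t-1})p_t=v_t,\qquad r_t=Kv_t+u_t, \tag{2.1}$$
where $Kv_t=\mathbb E(r_t\mid v_t)$ and $u_t$ is independent of $v_t$. For $n=1$, $K$ is Bray's $k$.

**ASSUMPTION 3.** *Both $\Sigma=\operatorname{var}v_t$ and $\operatorname{var}u_t$ are positive definite.*

**ASSUMPTION 4.** *The uninformed traders use the least squares estimates*
$$S_t=S_0+\sum_{j=1}^t p_jp_j^T,\qquad B_t=\Big(B_0S_0+\sum_{j=1}^t r_jp_j^T\Big)S_t^{-1}. \tag{2.2}$$
*The prior is nondegenerate: $S_0$ is positive definite and $A-B_0$ is invertible.*

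Given the past and $p_t$, $\det(A-B_t)$ is affine in $r_t$ and nonzero at $r_t=B_{t-1}p_t$. By induction, the clearing price almost surely exists and is unique at every date.

Every real matrix $K$ occurs in some market. Take $v_t,u_t$ independent standard normal, $\Theta_i=\Theta_u=I$, $I_t=v_t$, $r_t=Kv_t+u_t$ and $s_t=(K-I)v_t$.

## 3. FORECASTS AND EQUILIBRIUM

By (2.1), when traders forecast $Bp_t$ the correct conditional expectation is $K(A-B)p_t$. A rational expectations equilibrium is a solution of $B=K(A-B)$. Write $\Gamma=I+K$, and call the market *E-stable* if every eigenvalue of $K$ has real part greater than $-1$.

**PROPOSITION 1.** *An E-stable market has the unique equilibrium $B^*=\Gamma^{-1}KA$. Every solution of $\dot B=K(A-B)-B$ converges to it.*

*Proof.* $K(A-B)-B=-\Gamma(B-B^*)$. ∎

Multiplying $p_t,r_t,u_t,v_t$ by $\Sigma^{-1/2}$ preserves the form of (2.1)–(2.2) and replaces $K$ by $\Sigma^{-1/2}K\Sigma^{1/2}$. The proofs therefore take $\Sigma=I$. The matrix $A-B^*=\Gamma^{-1}A$ is invertible. Define
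$$D_t=(A-B^*)(A-B_t)^{-1},\qquad N_t=t^{-1}(A-B_t)S_t(A-B_t)^T .$$
The forecast error is
$$r_t-B_{t-1}p_t=\Gamma(I-D_{t-1})v_t+u_t. \tag{3.1}$$
The recursive form of (2.2) is $A-B_t=(I-X_t)(A-B_{t-1})$, where
$$X_t=\big(\Gamma(I-D_{t-1})v_t+u_t\big)v_t^T\big((t-1)N_{t-1}+v_tv_t^T\big)^{-1}.$$
Hence
$$D_t=D_{t-1}(I-X_t)^{-1},\qquad tN_t=(I-X_t)\big((t-1)N_{t-1}+v_tv_t^T\big)(I-X_t)^T. \tag{3.2}$$
The associated differential equation, in time $\tau=\log t$, is
$$\dot D=DLN^{-1},\qquad \dot N=I-N-L-L^T,\qquad L=\Gamma(I-D). \tag{3.3}$$

Its equilibrium $D=N=I$ is locally asymptotically stable in an E-stable market. But (3.3) is also smooth at singular $D$, which corresponds to infinite $B$. The example makes a set of such states attract.

## 4. LEAST SQUARES LEARNING

The main result is the following.

**PROPOSITION 2.** *For each $n\ge4$ there is a nonempty open set $\mathcal O$ of $n\times n$ matrices, whose eigenvalues all have real parts greater than $-1$, with the following property. In any market satisfying Assumptions 1–4 with $\Sigma^{-1/2}K\Sigma^{1/2}\in\mathcal O$, there is $\kappa>0$ such that, from every nondegenerate prior, the following hold together with positive probability:*

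(i) *$\|B_t\|\ge t^{\kappa}$ for all large $t$.*

(ii) *$\sup_t\|(A-B_t)^{-1}\|<\infty$; that is, the conditional variance of prices is bounded.*

(iii) *On a random two-dimensional space of portfolios, the conditional price variance tends to zero.*

(iv) *The conditional mean square difference between the traders' forecast and the correct conditional expectation has positive lower limit.*

*For each $\pi<1$, the probability exceeds $\pi$ on a nonempty open set of priors.*

*Proof.* Partition matrices after the second row and column. Where $D_{22}$ is invertible, use the coordinates
$$\xi=(D_{21},D_{22},N),\qquad J=D_{12}D_{22}^{-1},\qquad Z=D_{11}-JD_{21}.$$
Put $M=LN^{-1}$. Differentiating $[I,-J]D=[Z,0]$ along (3.3) gives
$$\dot J=ZM_{12}D_{22}^{-1},\qquad \dot Z=Z\,(M_{11}-M_{12}D_{22}^{-1}D_{21}). \tag{4.1}$$
Thus $\{J=Z=0\}$ is invariant. Along any solution $Z(\tau)=Z(0)\Psi(\tau)$, where $\Psi$ solves the second linear equation in (4.1) with $\Psi(0)=I$.

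Let
$$\Gamma_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}0&4\\-2&0\end{pmatrix},\qquad \Gamma_2=\varepsilon^2\Lambda,$$
$$\Gamma^0=\begin{pmatrix}\Gamma_2&(\Gamma_1-\Gamma_2)/\delta&0\\0&\Gamma_1&0\\0&0&I_{n-4}\end{pmatrix}. \tag{4.2}$$
The Appendix shows that, if first $\varepsilon>0$ and then $\delta>0$ are chosen small enough, (3.3) with $\Gamma=\Gamma^0$ has two properties.

**PROPERTY 1.** *There are a nonempty compact set $\mathcal U$ and a time $T>0$ such that every solution starting with $\xi\in\mathcal U$ and $J=Z=0$ exists on $[0,T]$, keeps $N$ positive definite and $D_{22}$ invertible, and has $\xi(T)$ in the interior of $\mathcal U$.*

**PROPERTY 2.** *There is a smooth invertible $2\times2$ matrix function $G$ on a neighbourhood of $\mathcal U$ such that, along each of these solutions, in the operator norm,*
$$\|G(\xi(0))^{-1}\Psi(T)G(\xi(T))\|<1 .$$

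By compactness and continuous dependence, both properties hold for all $\Gamma$ near $\Gamma^0$. The eigenvalues of $\Gamma^0$ are $\pm i$, $\pm i\sqrt8\,\varepsilon^2$ and, if $n>4$, $1$. Take $\mathcal O$ to be a small neighbourhood of $\Gamma^0+(\alpha-1)I$, with $\alpha>0$ small. It remains to derive (i)–(iv) from the two properties.

*Nearby solutions.* Write $z=\|ZG(\xi)\|$. By continuity and (4.1), there are $\eta>0$, $\lambda<1$ and $c_1$ such that every solution starting in
$$\mathcal U^+=\{\xi\in\mathcal U,\ \|J\|\le\eta,\ z\le\eta\}$$
exists on $[0,T]$, has $\xi(T)$ at distance at least $\eta$ from the complement of $\mathcal U$, and satisfies
$$z(T)\le\lambda z(0),\qquad \|Z(\tau)\|+\|J(\tau)-J(0)\|\le c_1z(0)\quad(0\le\tau\le T). \tag{4.3}$$
Let $\mathcal N$ be a compact neighbourhood of all these arcs within the coordinate domain.

*Tracking.* Write $y_t=(D_t,N_t)$, and let $\mathcal F$ be the vector field (3.3). Fix a large $t_0$ and put $t_{j+1}=\lceil e^Tt_j\rceil$. If $y_{t-1}\in\mathcal N$ and $|u_t|+|v_t|\le t^{1/8}$, expanding (3.2) gives
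$$y_t-y_{t-1}=t^{-1}\big(\mathcal F(y_{t-1})+m_t\big)+O(t^{-3/2}).$$
Here $m_t$ is a quadratic polynomial in $(u_t,v_t)$ with conditional mean zero and bounded coefficients. Set $m_t=0$ when $y_{t-1}\notin\mathcal N$. Kolmogorov's inequality for martingales gives
$$P\Big(\max_{t_j<t\le t_{j+1}}\Big\|\sum_{s=t_j+1}^{t}m_s/s\Big\|>t_j^{-1/4}\Big)=O(t_j^{-1/2}).$$
These bounds are summable, as are the probabilities that $|u_t|+|v_t|>t^{1/8}$. So, conditionally on any history up to $t_0$, the probability that none of these exceptional events occurs after $t_0$ tends to one as $t_0\to\infty$, uniformly in the history.

Suppose none occurs and $y_{t_j}\in\mathcal U^+$. By Gronwall's inequality, for $t_j\le t\le t_{j+1}$ the state $y_t$ is within $O(t_j^{-1/4})$ of the solution from $y_{t_j}$, evaluated at time $\min\{T,\log(t/t_j)\}$. In particular it stays in $\mathcal N$, and $\xi_{t_{j+1}}\in\mathcal U$. By (4.3),
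$$z_{t_{j+1}}\le\lambda z_{t_j}+c_2t_j^{-1/4},\qquad \|J_{t_{j+1}}-J_{t_j}\|\le c_1z_{t_j}+c_2t_j^{-1/4}. \tag{4.4}$$
Summing these inequalities bounds both $\sum z_{t_j}$ and the total movement of $J_{t_j}$ by a constant times $z_{t_0}+t_0^{-1/4}$.

Let $\mathcal V$ be the open set on which $\xi$ is interior to $\mathcal U$ and $\|J\|$ and $z$ are sufficiently small. If $y_{t_0}\in\mathcal V$ and $t_0$ is large, induction gives $y_{t_j}\in\mathcal U^+$ for every $j$. Then $D_t$ is bounded and $J_t$ tends to a limit $J_\infty$. Also $z_{t_j}$ decays geometrically, so $\|Z_t\|=O(t^{-2\kappa})$ for some $\kappa>0$ depending only on $\lambda$ and $T$.

Boundedness of $D_t$ is (ii). Since $Z_t^{-1}$ is the upper left block of $D_t^{-1}=(A-B_t)(A-B^*)^{-1}$, (i) follows. Next, $[I,-J_\infty]D_t\to0$ and $(A-B^*)p_t=D_{t-1}v_t$, which gives (iii). The same limit implies $\liminf\|I-D_t\|\ge1$, so (3.1) gives (iv).

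*Reaching $\mathcal V$.* Choose a point of $\mathcal V$ with $D$ invertible. At date $t_0$ it corresponds to a pair $(B,t_0\bar S)$, where $B$ and the positive definite matrix $\bar S$ do not depend on $t_0$. Given any prior, $t_0\bar S-S_0$ is positive definite for large $t_0$. We can then choose $p_1,\dots,p_{t_0}$, and afterwards $r_1,\dots,r_{t_0}$, so that (2.2) produces this pair.

By Assumption 3 the sample has an almost everywhere positive density. Hence $P(y_{t_0}\in\mathcal V)>0$. For the last assertion, take a prior near $(B,t_0\bar S)$ with $t_0$ large, and relabel the initial date as $t_0$. ∎

## 5. THE STABILITY MATRIX

The example can be described informally as follows. Equation (3.3) preserves the column space of $D$, so a market whose prices are confined to a subspace stays confined. If the confined market were at rest, nearby markets would move away from it, at a rate of about $2\varepsilon^4$.

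However, the block $\Gamma_1$ sustains a small, fast oscillation which rotates the covariance ellipse of prices. Least squares weights new observations by the inverse of *past* covariance, which lags behind the rotation. This changes the rate from $2\varepsilon^4$ to $-\varepsilon^4$, and the confined states attract.

The next result shows that such a failure requires an eigenvalue of $K$ with real part at most $-(n+1)/(2n)$. Its proof uses the quadratic form and determinant estimate familiar from Lai and Wei [8].

**PROPOSITION 3.** *Let Assumptions 1–4 hold, and let every eigenvalue of $K$ have real part greater than $-(n+1)/(2n)$. Then $B_t\to B^*$ almost surely on the event $\{\sup_t\|(A-B_t)^{-1}\|<\infty\}$.*

*Proof.* Choose $0<\beta<\beta_1<\beta_2<1/n$ so that the eigenvalues of $\Gamma$ have real parts above $(1-\beta)/2$. By Lyapunov's theorem there is a positive definite $H$ with $H\Gamma+\Gamma^TH\ge(1-\beta)H$. In this proof, inner products and vector norms are those defined by $H$. Put
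$$q_t=D_{t-1}v_t,\quad F_t=D_t^{-1}-I,\quad d_t=F_{t-1}q_t=v_t-q_t,\quad W_t=\sum_{j\le t}|d_j|^2,$$
$$\hat S_t=(A-B^*)S_t(A-B^*)^T,\quad h_t=q_t^T\hat S_t^{-1}q_t,\quad V_t=\operatorname{tr}(HF_t\hat S_tF_t^T).$$
We have $\hat S_t=\hat S_{t-1}+q_tq_t^T$ and $F_t=F_{t-1}-(\Gamma d_t+u_t)q_t^T\hat S_t^{-1}$. Therefore
$$V_t-V_{t-1}=|d_t|^2-2\langle d_t,\Gamma d_t+u_t\rangle+h_t|\Gamma d_t+u_t|^2. \tag{5.1}$$

Almost surely on the stated event, $|q_t|^2$, $|d_t|^2$ and $|u_t|^2$ are $O(\log t)$. Hence
$$\sum_{j\le t}h_j\le-\sum_{j\le t}\log(1-h_j)=\log\frac{\det\hat S_t}{\det\hat S_0}\le(n+o(1))\log t .$$
The martingale strong law gives $\sum_{j\le t}\langle d_j,u_j\rangle=o(W_t)+O(1)$. Summing (5.1),
$$V_t\le\beta_1W_t+O(\log^2t). \tag{5.2}$$

By Cauchy–Schwarz, $|d_j|^2\le V_{j-1}h_j/(1-h_j)$. Use this bound when $h_j\le1-\beta_1/\beta_2$, and the bound $|d_j|^2=O(\log t)$ otherwise. In both cases, uniformly for $j\le t$,
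$$W_j\le(1+\beta_2h_j)W_{j-1}+h_j\,O(\log^2t).$$
Thus $W_t\le t^{n\beta_2+o(1)}=o(t)$. Since $q_t=v_t-d_t$, it follows that $\hat S_t/t\to I$. By (5.2), $V_t=o(t)$, and so $F_t\to0$. ∎

## 6. CONCLUSIONS

Bray's global theorem does not extend under E-stability to four or more assets. More precisely, let $k_n$ be the infimum of the numbers $k\ge-1$ such that the conclusion of Proposition 3 holds whenever all eigenvalues of $K$ have real parts above $k$. Bray's theorem gives $k_1=-1$, whereas Propositions 2 and 3 give
$$-1<k_n\le-\frac{n+1}{2n}\qquad(n\ge4).$$

The exact value of $k_n$, and the cases $n=2,3$, are not settled here. In the example $K$ is far from a normal matrix and has four eigenvalues close to the line $\operatorname{Re}k=-1$. Even so, the failure survives every small perturbation of the market, and no nondegenerate prior removes it.

## APPENDIX

Lemma 1 reduces the problem to a simpler system. Lemmas 2 and 3 describe that system for small $\varepsilon$, and Lemmas 4 and 5 establish Properties 1 and 2. Where necessary, matrices with two rows are extended to $n\times n$ matrices by zeros.

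**LEMMA 1.** *Consider the system*
$$\dot E=(E\Gamma_2-\Gamma_1E)Q,\qquad \dot R=P-R-\Gamma_2P-P\Gamma_2^T, \tag{A.1}$$
*where only the first two rows of $E$ may be nonzero, $R$ is positive definite, $P=(I+E)^{-1}(I+E)^{-T}$ and $Q=PR^{-1}$. Suppose its time-$T$ map carries a nonempty compact set into its interior. Suppose also that, from each point of this set, the $2\times2$ solution of*
$$\dot U=U\Gamma_2Q_{11},\qquad U(0)=I, \tag{A.2}$$
*has $\|U(T)\|<1$. Then $\Gamma^0$ has Properties 1 and 2 for all small $\delta>0$.*

*Proof.* When $J=Z=0$ the first two rows of $D$ vanish. Write the remaining rows of $I-D$ as $\delta Y$ (two rows) and $Y_3$ ($n-4$ rows). The three row blocks of $L$ are then
$$\Gamma_2[I,0]+(\Gamma_1-\Gamma_2)Y,\qquad \delta\Gamma_1Y,\qquad Y_3,$$
and (3.3) gives
$$\dot Y=(YL-\Gamma_1Y)N^{-1},\qquad \dot Y_3=(Y_3L-Y_3)N^{-1}.$$
In the coordinates $(Y,Y_3,N)$ these equations, and those for $N$ and $\Psi$, extend smoothly to $\delta=0$. By continuous dependence it suffices to treat $\delta=0$.

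Direct differentiation gives
$$\frac{d}{d\tau}\,Y_3NY_3^T=-Y_3Y_3^T-Y_3NY_3^T .$$
So if the properties hold on the invariant set $Y_3=0$, they continue to hold when we admit all $Y_3$ with $\operatorname{tr}(Y_3NY_3^T)$ at most a sufficiently small constant.

Now let $\delta=0$ and $Y_3=0$. Then $L=\Gamma_2(I-Y)+\Gamma_1Y$ and $\dot\Psi=\Psi M_{11}$. Set
$$I+E=(I-Y)^{-1},\qquad R=(I-Y)N(I-Y)^T .$$
Differentiation gives (A.1), on using
$$YL-\Gamma_1Y=Y\Gamma_2(I-Y)-(I-Y)\Gamma_1Y,\qquad (I-Y)N^{-1}(I+E)=Q .$$
Also $M(I+E)=(\Gamma_2+\Gamma_1E)Q$, so that $M(I+E)+\dot E=(I+E)\Gamma_2Q$. With $G=I+E_{11}$, the upper left block of this identity reads $M_{11}G+\dot G=G\Gamma_2Q_{11}$. Hence $G(0)^{-1}\Psi(\tau)G(\tau)$ solves (A.2). ∎

Let $x=(1,-i,0,\dots,0)^T/\sqrt2$, so that $x^*\Gamma_1=-ix^*$. The complex row $g=x^*E$ determines $E=2\operatorname{Re}(xg)$, and
$$\dot g=g\,(iI+\varepsilon^2\Lambda)\,Q. \tag{A.3}$$
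For a complex row $f$ define
$$f^\sharp=xf+f^Tx^T,\qquad \hat\rho(f)=-2\operatorname{Re}\frac{f^\sharp}{1+i},\qquad \Omega(f)=-\frac i4\Big(f^\sharp\,\overline{f^\sharp}-\overline{f^\sharp}\,f^\sharp\Big).$$
In slow time $\theta=\varepsilon^2\tau$, the averaged equation will be
$$\frac{df}{d\theta}=f\big[(i-1)\Omega(f)+\Lambda+i(\Lambda+\Lambda^T)\big]. \tag{A.4}$$

**LEMMA 2.** *Fix $\theta_0>0$ and a compact set of initial values whose solutions $f^0$ of (A.4) exist on $[0,\theta_0]$. Start (A.1) with $g=\varepsilon f^0(0)/\sqrt2$ and $\|R-I-\hat\rho(g)\|\le\varepsilon^{3/2}$. For small $\varepsilon$ the solution exists up to $T=\theta_0/\varepsilon^2$. Uniformly in these initial values and in $\tau\le T$, we have $Q-I=O(\varepsilon)$ and*
$$\sqrt2\,\varepsilon^{-1}e^{-i\tau}g(\tau)=f^0(\varepsilon^2\tau)+O(\varepsilon^{1/2}), \tag{A.5}$$
$$\|R-I-\hat\rho(g)\|\le\varepsilon^{3/2}e^{-\tau}+O(\varepsilon^2), \tag{A.6}$$
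$$\int_0^\tau(Q-I)\,d\tau'=\int_0^{\varepsilon^2\tau}\big(\Omega(f^0)+\Lambda+\Lambda^T\big)\,d\theta+O(\varepsilon^{1/2}). \tag{A.7}$$

*Proof.* Write $g=\varepsilon e^{i\tau}f/\sqrt2$ and $\rho=R-I$. Work until the first time at which $|f-f^0|=1$ or $\|\rho-\hat\rho(g)\|=2\varepsilon^{3/2}$. The estimates below show that, for small $\varepsilon$, this does not occur by time $T$.

The quantities $E$, $\rho$, $\dot\rho$ and $Q-I$ are all $O(\varepsilon)$, and
$$\dot g=ig+O(\varepsilon^2),\qquad \dot\rho=-\rho-2\operatorname{Re}g^\sharp+O(\varepsilon^2).$$
Thus $\rho-\hat\rho(g)$ has derivative $-(\rho-\hat\rho(g))+O(\varepsilon^2)$, which proves (A.6). It follows that $\rho=\hat\rho(g)+O(\varepsilon^{3/2})$ and $\dot\rho=\hat\rho(ig)+O(\varepsilon^{3/2})$. Multiplying,
$$-\dot\rho\rho=\varepsilon^2\Omega(f)+\varepsilon^2\,\mathrm{osc}+O(\varepsilon^{5/2}), \tag{A.8}$$
where "osc" denotes a sum of terms $e^{\pm2i\tau}$ times polynomials in $f,\bar f$. The second equation of (A.1) gives
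$$Q-I=(\dot R+\Gamma_2P+P\Gamma_2^T)R^{-1}=\dot\rho-\dot\rho\rho+\varepsilon^2(\Lambda+\Lambda^T)+O(\varepsilon^3). \tag{A.9}$$

By (A.3), $\dot f=f[\,i(Q-I)+\varepsilon^2\Lambda\,]+O(\varepsilon^3)$. Put $\varphi=f(I-i\rho)=f+O(\varepsilon)$. The terms of order $\varepsilon$ cancel in its derivative, leaving
$$\dot\varphi=\varphi\big[(1-i)\dot\rho\rho+\varepsilon^2\Lambda+i\varepsilon^2(\Lambda+\Lambda^T)\big]+O(\varepsilon^3).$$
Substitute (A.8), replacing $f$ by $\varphi$ there. Since $\dot\varphi=O(\varepsilon^2)$, integration by parts shows that the oscillating terms contribute $O(\varepsilon^2)$ over any subinterval of $[0,T]$. So $\varphi$ satisfies the integral form of (A.4) with error $O(\varepsilon^{1/2})$, and Gronwall's inequality gives (A.5). Integrating (A.9) in the same way gives (A.7), because $\int\dot\rho=O(\varepsilon)$. ∎

Write $f=(a,b,c)$, where $a=fx$, $b=f\bar x$, and $c$ consists of the last $n-2$ entries of $f$. Equation (A.4) is unchanged when $f$ is multiplied by a complex number of modulus one. For $b\ne0$ it therefore induces an equation for
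$$w=a/b,\qquad h=|b|^2,\qquad \zeta=c/b .$$

**LEMMA 3.** *The induced equation has the rest point*
$$w=\frac{\sqrt6-2-i}{1+2i},\qquad h=1,\qquad \zeta=0,$$
*and every eigenvalue of its linearization there has negative real part. At this point $\Omega(f)=\Gamma_1$.*

*Proof.* Use the unitary basis consisting of $x$, $\bar x$ and the last $n-2$ coordinate vectors. In this basis
$$f^\sharp=\begin{pmatrix}a&2b&c\\0&a&0\\0&c^T&0\end{pmatrix},\qquad \Lambda=\begin{pmatrix}-3i&i&0\\-i&3i&0\\0&0&0\end{pmatrix}.$$
The matrices $\overline{f^\sharp}$ and $\Lambda^T$ are represented by the conjugate transposes of these. Up to $O(|c|^2)$, the first two rows of $\Omega(f)$ are
$$-\frac i4\begin{pmatrix}4h&0&2b\bar c-\bar ac\\0&-4h&a\bar c-2\bar bc\end{pmatrix},$$
and its other rows are $O(|c|)$. At $h=1$, $c=0$ this gives $\Omega=\operatorname{diag}(-i,i,0)$, which represents $\Gamma_1$.

Put $\chi=i-1$ and $\sigma=1+2i$, and let primes denote $d/d\theta$. Up to $O(|c|^2)$, (A.4) reads
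$$a'=-i(3+\chi h)a-i\sigma b,\qquad b'=i(3+\chi h)b+i\sigma a,$$
$$c'=-\tfrac{i\chi}{4}\big(3ab\bar c-(|a|^2+2|b|^2)c\big).$$
Consequently, up to $O(|\zeta|^2)$,
$$w'=-2i(3+\chi h)w-i\sigma(1+w^2),\qquad h'=-2h\operatorname{Im}(\chi h+\sigma w),$$
$$\zeta'=-i(3+\chi h+\sigma w)\zeta+\tfrac{(1+i)h}{4}\big(3w\bar\zeta-(|w|^2+2)\zeta\big).$$
At the stated point $3+\chi h+\sigma w=\sqrt6$. This is real, so $h'=0$. Also $w'=0$, since $i\sigma w'=6-(2+i)^2+(1+2i)^2=0$.

The linearization splits into blocks. In the variables $(\operatorname{Re}\sigma w,\operatorname{Im}\sigma w,h)$ its matrix is
$$\begin{pmatrix}0&2\sqrt6&2(\sqrt6-1)\\-2\sqrt6&0&-2(3-\sqrt6)\\0&-2&-2\end{pmatrix},$$
with characteristic polynomial $s^3+2s^2+(12+4\sqrt6)s+8\sqrt6$. The coefficients are positive and $2(12+4\sqrt6)>8\sqrt6$, so this block is stable by the Routh–Hurwitz criterion.

Each entry of $\zeta$ has linearized equation $\zeta'=\alpha_0\zeta+\alpha_1\bar\zeta$, where
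$$\alpha_0=-i\sqrt6-\tfrac14(1+i)(|w|^2+2),\qquad \alpha_1=\tfrac34(1+i)w .$$
This real two-dimensional system has trace $2\operatorname{Re}\alpha_0<0$. Since $|w|^2=(11-4\sqrt6)/5<1$, its determinant is $|\alpha_0|^2-|\alpha_1|^2>6-9/8>0$. So it too is stable. ∎

Note that $\Lambda^2=-8I$ on $\mathbb R^2$. Choose a multiple $\theta_0$ of $2\pi/\sqrt8$ so large that the linearized flow of Lemma 3 has norm less than $1/4$ at time $\theta_0$. Put $T=\theta_0/\varepsilon^2$.

Let $\mathcal U_0$ be the set of $(g,R)$ such that $\|R-I-\hat\rho(g)\|\le\varepsilon^{3/2}$ and the coordinates $(w,h,\zeta)$ of $\sqrt2g/\varepsilon$ lie at distance at most $\eta_0$ from the rest point. For small $\eta_0$ this set is compact.

**LEMMA 4.** *If first $\eta_0$ and then $\varepsilon$ are small enough, the time-$T$ map of (A.1) carries $\mathcal U_0$ into its interior.*

*Proof.* For small $\eta_0$, the averaged flow brings $(w,h,\zeta)$ within $\eta_0/2$ of the rest point at time $\theta_0$. These coordinates are unaffected by the factor $e^{i\tau}$. By (A.5) and (A.6), both inequalities defining $\mathcal U_0$ are strict at time $T$ when $\varepsilon$ is small. ∎

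**LEMMA 5.** *If first $\eta_0$ and then $\varepsilon$ are small enough, $\|U(T)\|<1$ from every point of $\mathcal U_0$.*

*Proof.* Work with $2\times2$ matrices in the standard basis, and write $U=Ve^{\theta\Lambda}$ with $\theta=\varepsilon^2\tau$. Then $U(T)=V(T)$, and (A.2) becomes $\dot V=\varepsilon^2V\dot{\mathcal I}$, where
$$\mathcal I(\tau)=\int_0^\tau e^{\varepsilon^2\tau'\Lambda}\,\Lambda\,(Q_{11}-I)\,e^{-\varepsilon^2\tau'\Lambda}\,d\tau' .$$
By (A.7) and integration by parts, $\mathcal I$ is bounded on $[0,T]$, uniformly in $\varepsilon$. By Lemma 3, $\Omega(f^0)=\Gamma_1+O(\eta_0)$ on $[0,\theta_0]$. Therefore
$$\mathcal I(T)=\int_0^{\theta_0}e^{\theta\Lambda}\,\Lambda(\Gamma_1+\Lambda+\Lambda^T)\,e^{-\theta\Lambda}\,d\theta+O(\eta_0+\varepsilon^{1/2}).$$
Now
$$\Lambda(\Gamma_1+\Lambda+\Lambda^T)=\begin{pmatrix}0&4\\-2&0\end{pmatrix}\begin{pmatrix}0&3\\1&0\end{pmatrix}=-I+5\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
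The last matrix anticommutes with $\Lambda$, so its conjugates integrate to zero over $[0,\theta_0]$. Hence $\mathcal I(T)=-\theta_0I+O(\eta_0+\varepsilon^{1/2})$.

Finally, $\dot{\mathcal I}=O(\varepsilon)$ gives $V=I+O(\varepsilon)$ and $\dot V=O(\varepsilon^3)$ on $[0,T]$. One more integration by parts yields
$$U(T)=I+\varepsilon^2\Big(V(T)\mathcal I(T)-\int_0^T\dot V\,\mathcal I\,d\tau\Big)=(1-\theta_0\varepsilon^2)I+\varepsilon^2\,O(\eta_0+\varepsilon^{1/2}).$$
Its norm is less than one when $\eta_0$ and $\varepsilon$ are small. ∎

Lemmas 4 and 5 supply the hypotheses of Lemma 1. This establishes Properties 1 and 2 and completes the proof of Proposition 2.

## REFERENCES

1. A. R. ADMATI, A noisy rational expectations equilibrium for multi-asset securities markets, *Econometrica* **53** (1985), 629–657.
2. M. BENAÏM, Dynamics of stochastic approximation algorithms, *in* "Séminaire de Probabilités XXXIII," Lecture Notes in Mathematics 1709, pp. 1–68, Springer, Berlin, 1999.
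3. M. BRAY, Learning, estimation, and the stability of rational expectations, *J. Econ. Theory* **26** (1982), 318–339.
4. M. BRAY AND N. E. SAVIN, Rational expectations equilibria, learning, and model specification, *Econometrica* **54** (1986), 1129–1160.
5. G. W. EVANS AND S. HONKAPOHJA, Convergence of learning algorithms without a projection facility, *J. Math. Econ.* **30** (1998), 59–86.
6. G. W. EVANS AND S. HONKAPOHJA, "Learning and Expectations in Macroeconomics," Princeton Univ. Press, Princeton, 2001.
7. J.-M. GRANDMONT, Expectations formation and stability of large socioeconomic systems, *Econometrica* **66** (1998), 741–781.
8. T. L. LAI AND C. Z. WEI, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982), 154–166.
9. L. LJUNG, Analysis of recursive stochastic algorithms, *IEEE Trans. Automat. Control* **22** (1977), 551–575.
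10. L. LJUNG, T. SÖDERSTRÖM, AND I. GUSTAVSSON, Counterexamples to general convergence of a commonly used recursive identification method, *IEEE Trans. Automat. Control* **20** (1975), 643–652.
11. A. MARCET AND T. J. SARGENT, Convergence of least squares learning mechanisms in self-referential linear stochastic models, *J. Econ. Theory* **48** (1989), 337–368.
12. J. A. SANDERS, F. VERHULST, AND J. MURDOCK, "Averaging Methods in Nonlinear Dynamical Systems," Second Ed., Springer, New York, 2007.
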